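\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Psys}{P^{\mathrm{sys}}}

\title{A Short Proof of the Optimality of Atomic Action Decomposition\\ in Stochastic Processing Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic processing networks (SPNs) model service systems in which a manager repeatedly assigns a batch of servers to waiting items. Dai, Wu and Zhang proved that the batch can be chosen one server at a time, by a rule that sees only the current state, with no loss of long-run average reward. We give a short proof of this result. Among the greedy schedules of the original problem, select the lexicographically smallest. Once part of that schedule has been carried out, the schedule selected at the resulting state is exactly the remaining part. A memoryless single-server rule can therefore reproduce an optimal batch policy. The argument covers step-dependent and step-independent atomic policies together, uses no value function for the atomic process, and needs no unichain or aperiodicity assumption.
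\end{abstract}

\section{Introduction}\label{sec:intro}

A stochastic processing network (SPN) describes servers that are shared among several classes of randomly arriving items \cite{DH}. Hospital wards, packet switches and vehicle fleets are examples. Under batched control, the manager chooses a whole schedule of server assignments at each time step, and the set of schedules can be far too large to search.

Dai, Wu and Zhang \cite{DWZ} study an \emph{atomic action decomposition} of this problem, in which the schedule is assembled from single assignments and the state is updated after each one. A \emph{step-dependent} atomic policy sees the current state and the number of atomic steps already taken. A \emph{step-independent} policy sees the state alone. Their main results, Theorems~\ref{thm:dep} and~\ref{thm:ind} below, say that both classes attain the optimal long-run average reward of the original problem.

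Every schedule is a sum of single assignments, so these results would be immediate for a policy that could remember which schedule it was assembling. The difficulty is that an atomic policy has no such memory. Different initial states can lead to the same intermediate state, and the policy must then continue in the same way from there. Indeed, some optimal batch policies cannot be reproduced by any step-independent atomic policy (Remark~\ref{rem:ties}).

The proof in \cite{DWZ} handles this through value functions. It solves the optimality equation of a periodic atomic Markov decision process (MDP) and transfers the solution to the original MDP. It then introduces a third, ``passing-last'' MDP and proves an equivalence with the atomic one. Finally, it constructs a value function for this third process by induction on the number of idle servers, identifies it with the original value function, and verifies that the resulting policy is optimal.

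In this work, we replace those steps by one identity between schedules. Let $d$ be the optimal batch policy given by ordinary dynamic programming with ties broken lexicographically, and let $s\oplus b$ be the state reached from $s$ by making the assignments $b$. Then
\[
d(s\oplus b)=d(s)-b\qquad\text{whenever } 0\le b\le d(s).
\]
Thus the unfinished part of the schedule can be recovered from the current state. The rule ``make one of the assignments in $d(s)$, and pass if there are none'' carries out exactly the schedules of $d$, and both theorems follow.

\subsection{Literature review}

The model and the two theorems are due to Dai, Wu and Zhang \cite{DWZ}, and theirs is the only earlier proof that we know. Like them, we rely on the additivity of service rewards and on the deterministic effect of an assignment. Atomic actions were used earlier for ride-hailing by Feng, Gluzman and Dai \cite{FGD}. Choosing the components of an action one at a time is a standard device in dynamic programming \cite{BT,Bertsekas}, where the state is enlarged to record the components already chosen. No such enlargement is allowed here.

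Our argument is also related to work on post-decision states. Denardo \cite{Denardo} exploits MDPs whose costs split into a state term and a decision term, and whose transitions depend only on the decision. Fairley, Shone, Jacko and Huang \cite[Theorem~2.1]{FSJH}, whose notation $\oplus$ we borrow, merge chains of instantaneous actions in a continuous-time MDP. They obtain an optimal policy $\mu$ with $\mu(s\oplus\mu(s))=0$, which corresponds to the case $b=d(s)$ of the identity above. We need the opposite operation, splitting an action, and hence all intermediate values of $b$.

The idea behind the identity is classical. It is Bellman's principle of optimality, combined with a tie-breaking order that is invariant under translation. In integer programming, the same exchange argument shows that the optimal solutions of a family of programs with varying right-hand side form an order ideal; see Ho\c{s}ten and Thomas \cite{HT}. Selecting the least optimal plan in a fixed order is also used to construct stationary policies in \cite[Theorem~5.2]{Chen}. The passage from discounted to average reward in the appendix is Blackwell's \cite{Blackwell}. Our contribution is the observation that these elementary ideas suffice for the theorems of \cite{DWZ}.

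Section~\ref{sec:model} recalls the control problem. Section~\ref{sec:atomic} defines atomic policies, states the theorems and proves them. Section~\ref{sec:conclusion} comments on the scope of the argument. The appendix proves the one textbook fact about MDPs that we use.

\section{Control of stochastic processing networks}\label{sec:model}

We use the model of \cite{DWZ} and write $\N=\{0,1,\dots\}$. There are $K$ servers, $I$ item classes and $J$ service types. Two binary matrices describe which assignments are possible. We have $B_{ij}=1$ when a type $j$ service processes a class $i$ item, and $C_{j'j}=1$ when a server whose last service had type $j'$ may start one of type $j$.

A state is a pair $s=(z,n)$ of nonnegative integer arrays. Here $z_i$ counts the class $i$ items, whether waiting or in service. For $\tau\in\N$, the entry $n_{j,\tau}$ counts the open type $j$ services of age $\tau$, and $n_{j,\infty}$ counts the idle servers whose last service had type $j$. The entries of $n$ sum to $K$, and the number of waiting class $i$ items,
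\[
w_i(s):=z_i-\sum_{j}\sum_{\tau\in\N}B_{ij}\,n_{j,\tau},
\]
is nonnegative. As in \cite{DWZ}, item counts and ages are capped, so the set $\cS$ of states is finite.

A \emph{schedule} is a matrix $a\in\N^{J\times J}$, where $a_{j'j}$ is the number of idle servers of last type $j'$ that start a type $j$ service. The set $\cA_s$ of schedules feasible at $s$ is defined by
\begin{align}
a_{j'j}&=0 &&\text{whenever } C_{j'j}=0,\label{eq:compat}\\
\sum_{j}a_{j'j}&\le n_{j',\infty} &&\text{for all } j',\label{eq:servers}\\
\sum_{j',j}B_{ij}\,a_{j'j}&\le w_i(s) &&\text{for all } i.\label{eq:items}
\end{align}
The zero schedule is always feasible, and by \eqref{eq:servers} the entries of a feasible schedule sum to at most $K$. For $a\in\cA_s$, the \emph{post-decision state} $s\oplus a\in\cS$ is obtained from $s$ by adding $\sum_{j'}a_{j'j}$ to each $n_{j,0}$ and subtracting $\sum_j a_{j'j}$ from each $n_{j',\infty}$.\footnote{This is the atomic update (11)--(13) of \cite{DWZ}. It agrees with their batch update (5)--(6) because no service has age zero at the start of a time step. The set $\cS$ includes the intermediate states, in which services of age zero are present.}

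Schedules can be split and combined. For all $s\in\cS$ and $b,c\in\N^{J\times J}$,
\begin{equation}\label{eq:split}
b+c\in\cA_s\quad\Longleftrightarrow\quad b\in\cA_s\ \text{ and }\ c\in\cA_{s\oplus b},
\end{equation}
and in that case $(s\oplus b)\oplus c=s\oplus(b+c)$, since the update is additive. To check \eqref{eq:split}, note that \eqref{eq:compat} holds for $b+c$ exactly when it holds for both $b$ and $c$. The left sides of \eqref{eq:servers}--\eqref{eq:items} are linear with nonnegative coefficients, and moving from $s$ to $s\oplus b$ lowers each right side by the value of the corresponding left side at $b$.

\subsection{Markov decision process}

After the schedule is applied, some services complete and their items are routed or leave, the other open services age by one, and new items arrive. These events define a stochastic matrix $\Psys$ on $\cS$, whose form will play no role. Starting a type $j$ service earns $r_j\in\mathbb{R}$, and a holding term $r_H$ is evaluated at the post-decision state. With the linear function $\hat r(a):=\sum_{j',j}r_j\,a_{j'j}$, the reward and the transition law are
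\begin{equation}\label{eq:mdp}
r(s,a)=\hat r(a)+r_H(s\oplus a),\qquad P(\,\cdot\mid s,a)=\Psys(\,\cdot\mid s\oplus a).
\end{equation}

A \emph{batch policy} $\pi$ assigns to each state $s$ a probability distribution on $\cA_s$. Given an initial state, its long-run average reward is
\[
R(\pi):=\lim_{T\to\infty}\frac1T\,\mathbb{E}_\pi\Bigl[\sum_{t=1}^T r(s^t,a^t)\Bigr],
\]
and $R^*:=\sup_\pi R(\pi)$. The limit exists because $\cS$ is finite. In \cite{DWZ} the MDP is assumed to be an aperiodic unichain, so that these quantities do not depend on the initial state. We do not need that assumption. The initial state is arbitrary, and the policies we construct do not depend on it.

\section{Atomic action decomposition}\label{sec:atomic}

An \emph{atomic action} is a schedule whose entries sum to at most one. It is either a matrix unit $E_{j'j}$, which assigns one server, or the \emph{passing} action $0$. In the atomic process, a time step that begins in state $s_1$ consists of $K$ atomic steps
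\[
s_{k+1}=s_k\oplus\hat a_k,\qquad \hat a_k\in\cA_{s_k}\text{ atomic},\qquad k=1,\dots,K.
\]
The time step earns $\sum_{k=1}^K\hat r(\hat a_k)+r_H(s_{K+1})$, and the next one begins in a state drawn from $\Psys(\,\cdot\mid s_{K+1})$.

A \emph{step-dependent} atomic policy draws $\hat a_k$ from a distribution $\hat\pi_k(\,\cdot\mid s_k)$. It is \emph{step-independent} if $\hat\pi_1=\dots=\hat\pi_K$. For either kind, $R$ again denotes the long-run average reward per time step. The main results of \cite{DWZ} are the following.

\begin{theorem}\label{thm:dep}
The maximum of $R(\hat\pi)$ over step-dependent atomic policies $\hat\pi$ exists and equals $R^*$.
\end{theorem}

\begin{theorem}\label{thm:ind}
The maximum of $R(\tilde\pi)$ over step-independent atomic policies $\tilde\pi$ exists and equals $R^*$. It is attained by a deterministic policy.
\end{theorem}

\subsection{Proof of Theorems \ref{thm:dep} and \ref{thm:ind}}

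Lemma~\ref{lem:greedy} supplies an optimal batch policy and leaves us free to break ties. Lemma~\ref{lem:remainder} shows that lexicographic tie-breaking gives the identity stated in the introduction. Both theorems then follow directly.

For a function $h:\cS\to\mathbb{R}$, put
\[
Q_h(s,a):=r(s,a)+\sum_{s'\in\cS}P(s'\mid s,a)\,h(s').
\]
A deterministic batch policy $d$ is \emph{greedy for $h$} if $d(s)$ maximizes $Q_h(s,\cdot)$ over $\cA_s$ for every $s\in\cS$.

\begin{lemma}[\cite{Blackwell,Puterman}]\label{lem:greedy}
There is a function $h$ such that every policy $d$ that is greedy for $h$ satisfies $R(d)=R^*$, from every initial state.
\end{lemma}

This holds for every finite MDP and has nothing to do with atomic actions. In the unichain case, $h$ is the relative value function in the usual optimality equation \cite[Section~8.4]{Puterman}. Appendix~\ref{app:greedy} gives a short general proof.

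Fix such an $h$ and write $Q=Q_h$. List the $J^2$ entries of a schedule in a fixed order, and compare schedules by the resulting lexicographic order $\preceq$. This is a total order, and $b+c\preceq b+c'$ if and only if $c\preceq c'$. Define
\[
d(s):=\text{the lexicographically smallest maximizer of $Q(s,\cdot)$ over $\cA_s$}.
\]
By Lemma~\ref{lem:greedy}, $R(d)=R^*$.

\begin{lemma}\label{lem:remainder}
Let $s\in\cS$ and $b\in\N^{J\times J}$, with $b\le d(s)$ entrywise. Then $b\in\cA_s$ and
\[
d(s\oplus b)=d(s)-b.
\]
\end{lemma}

\begin{proof}
Put $c^*=d(s)-b$. By \eqref{eq:split}, $b\in\cA_s$ and $c^*\in\cA_{s\oplus b}$. For any $c\in\cA_{s\oplus b}$, the schedule $b+c$ is feasible at $s$ and leads to the state $(s\oplus b)\oplus c$. Hence \eqref{eq:mdp} and the linearity of $\hat r$ give
\[
\hat r(b)+Q(s\oplus b,c)=Q(s,b+c)\le Q(s,b+c^*)=\hat r(b)+Q(s\oplus b,c^*).
\]
So $c^*$ maximizes $Q(s\oplus b,\cdot)$. If $c$ is also a maximizer, then equality holds above, and $b+c$ maximizes $Q(s,\cdot)$. The choice of $d(s)$ then gives $b+c^*\preceq b+c$, that is, $c^*\preceq c$.
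\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:dep} and \ref{thm:ind}]
Consider any step-dependent atomic policy. Applying \eqref{eq:split} repeatedly shows that $a=\hat a_1+\dots+\hat a_K$ is feasible at $s_1$ and that $s_{K+1}=s_1\oplus a$. The time step therefore earns $r(s_1,a)$, and the next state has law $P(\,\cdot\mid s_1,a)$. Given the earlier history, the law of $a$ depends only on $s_1$. So the atomic policy induces a batch policy with the same average reward, which is at most $R^*$.

Step-independent policies are a special case of step-dependent ones, so it remains to find a deterministic step-independent policy that induces $d$. Let
\[
\tilde\pi(s):=
\begin{cases}
E_{j'j}, & \text{if $(j',j)$ is the position of the first positive entry of $d(s)$},\\
0, & \text{if } d(s)=0.
\end{cases}
\]
By Lemma~\ref{lem:remainder}, the actions $\hat a_k=\tilde\pi(s_k)$ are feasible and
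\[
d(s_{k+1})=d(s_k)-\hat a_k,\qquad k=1,\dots,K.
\]
The sum of the entries of $d(s_k)$ is initially at most $K$, and it drops by one at each step until it reaches zero. Hence $d(s_{K+1})=0$ and $\hat a_1+\dots+\hat a_K=d(s_1)$. Thus $\tilde\pi$ induces $d$, and $R(\tilde\pi)=R(d)=R^*$.
\end{proof}

\begin{remark}\label{rem:ties}
Ties cannot be broken arbitrarily in this argument. Take $K=J=2$ and one item class, with all entries of $B$ and $C$ equal to one. Let all rewards be zero, so that every policy is optimal. Let $s_{11},s_{12},s_{22}$ be the states with two waiting items and two idle servers of the indicated last types. Consider a batch policy that chooses $E_{11}$ at $s_{11}$, $E_{21}$ at $s_{22}$, and $E_{11}+E_{21}$ at $s_{12}$. A step-independent policy that reproduces the first two choices must pass at both of the states
\[
s_{11}\oplus E_{11}=s_{12}\oplus E_{21},\qquad s_{22}\oplus E_{21}=s_{12}\oplus E_{11}.
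\]
It therefore cannot reproduce the third choice, in either order.
\end{remark}

\section{Concluding remarks}\label{sec:conclusion}

Atomic policies lose nothing because an optimal schedule can be selected so that its remainder is the schedule selected at each intermediate state. The proof uses only the finiteness of the model, the splitting property \eqref{eq:split} with additive state updates, the form \eqref{eq:mdp} with $\hat r$ linear, and the bound $K$ on the size of a schedule. In particular, $r_H$ may be any function of the post-decision state, and the service reward may depend on $j'$ as well as $j$. The assignments in $d(s)$ may also be made in any order, even a random one. Like the original theorems, the argument concerns the existence of an optimal atomic policy. It does not show that such a policy can be computed or learned efficiently.

\appendix
\section{Proof of Lemma \ref{lem:greedy}}\label{app:greedy}

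We follow Blackwell \cite{Blackwell}. For a batch policy $\pi$, let $P_\pi$ be its transition matrix and $r_\pi$ its vector of expected one-step rewards. For $0<\beta<1$, put $v^\pi_\beta:=\sum_{t\ge0}\beta^tP_\pi^t r_\pi$. The Ces\`aro averages of the powers of a finite stochastic matrix converge \cite[Appendix~A]{Puterman}, and Ces\`aro convergence implies Abel convergence to the same limit. Hence, from the initial state $s$,
\begin{equation}\label{eq:abel}
R(\pi)=\lim_{\beta\uparrow1}\,(1-\beta)\,v^\pi_\beta(s).
\end{equation}

The map $v\mapsto\bigl(\max_{a\in\cA_s}Q_{\beta v}(s,a)\bigr)_{s\in\cS}$ is a $\beta$-contraction in the maximum norm. Its fixed point $v_\beta$ satisfies $v_\beta\ge r_\pi+\beta P_\pi v_\beta$ for every $\pi$, with equality when $\pi$ is greedy for $\beta v_\beta$. Iterating gives $v_\beta\ge v^\pi_\beta$, with equality in the same case.

There are finitely many deterministic policies, so there is a sequence $\beta_m\uparrow1$ along which the set of policies greedy for $\beta_m v_{\beta_m}$ is constant. Take $h=\beta_1v_{\beta_1}$. If $d$ is greedy for $h$, then $v^d_{\beta_m}=v_{\beta_m}\ge v^\pi_{\beta_m}$ for all $m$ and all $\pi$. Multiplying by $1-\beta_m$ and using \eqref{eq:abel} gives $R(d)\ge R(\pi)$ from every initial state. \qed

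\end{document}
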